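\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BW}{\operatorname{BW}(\R^d)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Global Optimization of the Importance-Weighted Evidence Lower Bound: Hidden Concavity and a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a log-concave posterior, the evidence lower bound (ELBO) is geodesically concave on the Bures-Wasserstein (BW) space of Gaussian distributions. This fact underlies the convergence theory of Gaussian variational inference. We determine how much of that theory survives for the importance-weighted ELBO (IW-ELBO) with $K\ge2$ samples. For a posterior with condition number $\kappa$, the answer changes when $\kappa$ is of order $\log K$, independently of the dimension. Below this threshold the IW-ELBO has a hidden concavity, and BW gradient ascent with a clipped covariance converges from every initialization at a dimension-free linear rate. Its limit is within $8K^{-c/\kappa}$ nats of the maximum over all Gaussians. If $\kappa\le3/2$, the limit is the exact global maximizer for every $K$. Above the threshold, importance weighting can create traps: for every $K\ge2$ we construct a strongly log-concave posterior with $\kappa=O(\log K)$ whose IW-ELBO has a local maximum that is suboptimal by any prescribed number of nats.
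\end{abstract}

\section{Introduction}

Variational inference (VI) replaces posterior sampling with optimization, so its reliability depends on whether the optimization problem can be solved. For Gaussian VI with the standard ELBO, this question is well understood. A log-concave posterior makes the ELBO concave in the mean and Cholesky factor \cite{CB}, and along the geodesics of the BW space \cite{Lambert}. Global convergence rates follow for smooth, strongly log-concave posteriors \cite{Lambert,Diao}.

The IW-ELBO \cite{Burda,Domke} averages $K$ importance weights inside the logarithm and gives a tighter bound. Jiang, Matsubara and Tran \cite{JMT} recently derived its BW gradient, showed that the signal-to-noise ratio of this gradient does not vanish with $K$, and proposed the BW-IW-ELBO algorithm. They left open the smoothness of the objective and the convergence of the algorithm. The arguments for $K=1$ do not apply, because a log-sum-exp of concave functions need not be concave. This paper addresses both questions under the assumptions that are standard for the ELBO. Our contributions are as follows.

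\paragraph{Hidden Concavity} Suppose that the negative log posterior is strongly convex and $\beta$-smooth. We show that the IW-ELBO, maximized over the mean, is concave along affine-invariant geodesics of covariance matrices up to size $\max\{2,c_0\log K\}/\beta$. A stationary point in this range is the unique maximizer over all Gaussians.

\paragraph{Global Convergence} If $\kappa\le3/2$, or if $\kappa$ is below a constant multiple of $\log K$, a clipped version of BW-IW-ELBO converges linearly at a rate that does not involve the dimension. Clipping costs nothing in the first case, and at most $8K^{-c/\kappa}$ nats in the second.

\paragraph{Spurious Local Maxima} The order $\log K$ cannot be improved. For every $K\ge2$, some posterior with $\kappa=O(\log K)$ has a suboptimal local maximum. In particular, passing from one sample to two can destroy the benign landscape of the ELBO.

Earlier theory for the IW-ELBO is of a different kind. Surendran et al.\ \cite{Surendran} prove convergence of stochastic gradient methods to stationarity. Ch\'erief-Abdellatif et al.\ \cite{Cherief} study exact maximizers as $K$ and the sample size diverge. As $K\to\infty$ in fixed dimension, the objective is governed by the variance of the weights \cite{Domke}, which is convex in natural parameters \cite{AM}. That approximation can require $K$ to be exponential in the dimension; see \cite{DR} on weight collapse. Our results hold for fixed $K$ in every dimension.

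The proofs borrow from convex geometry. The second-variation argument follows the Gaussian (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, and the use of a weighted Poincar\'e inequality within it follows \cite{CR}. Paouris and Pathak \cite{PP} give a non-symmetric (B)-theorem for convex bodies. Our proof of the weighted Poincar\'e inequality is inspired by the weighted Reilly method of Xia and Xiong \cite{XX}. The order $\log K$ comes from an inequality that we prove by localization \cite{FG}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} presents the concavity and convergence results, Section~\ref{sec:traps} gives the matching counterexample, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setup and Notation} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. The standard Gaussian measure and its density are both denoted by $\gamma$. The space of non-degenerate Gaussians on $\R^d$ is $\BW$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

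\subsection{The Importance-Weighted ELBO}

Fix data $x$ and let $V(z)=-\log p(x,z)$. Throughout, $V$ is infinitely differentiable and
\begin{equation}\label{eq:ass}
0\prec\alpha I\preceq\nabla^2V\preceq\beta I,\qquad\kappa:=\beta/\alpha .
\end{equation}
With the log weight $\ell_q(z)=\log\{p(x,z)/q(z)\}$, the IW-ELBO is
\[
L_K(q)=\mathop{\E}_{z_1,\dots,z_K\sim q}\Big[\log\frac1K\sum_{i=1}^Ke^{\ell_q(z_i)}\Big].
\]
We take $K\ge2$. For $q=\N(m,\Sigma)$ we also write $L_K(m,\Sigma)$, and we define the \emph{profile} $\overline L_K(\Sigma)=\max_mL_K(m,\Sigma)$. The problem is affinely invariant, so \eqref{eq:ass} may be checked after any linear preconditioning.

\subsection{Two Geometries on Gaussian Distributions}

The BW gradient of $L_K$ at $\N(m,\Sigma)$ is the affine map $z\mapsto a+S(z-m)$, where
\[
a=\nabla_mL_K,\qquad S=2\nabla_\Sigma L_K .
\]
These are $K$ times the coordinatewise terms $a_*,S_*$ of \cite{JMT}. The algorithm moves in this geometry.

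The analysis uses the \emph{affine-invariant geodesics} $t\mapsto Ae^{tB}A^\top$, with $A$ invertible and $B$ symmetric. Any two covariance matrices are joined by such a curve. By monotonicity of the matrix geometric mean, a set $\{s_1I\preceq\Sigma\preceq s_2I\}$ contains the geodesic between any two of its points.

\section{Global Optimization of the IW-ELBO}\label{sec:main}

Let $c_0\in(0,1]$ be the universal constant fixed in Appendix~\ref{app:U}, and put
\[
b_K=\max\{2,\ c_0\log K\},\qquad
\G=\{\N(m,\Sigma):\ I\preceq\beta\Sigma\preceq b_KI\}.
\]
When $\kappa\le b_K$, the family $\G$ allows every covariance between $\beta^{-1}I$ and $\alpha^{-1}I$. This range contains the covariances of the posterior, of its Laplace approximation and of the ELBO optimum.

\subsection{A Single-Sample Majorant}

We first reduce $K$ samples to one. Given a reference Gaussian $q_0$, define
\begin{equation}\label{eq:U}
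U(y)=K\,\E\log\Big(1+\frac{e^y}{Z}\Big),\qquad Z=\sum_{i=1}^{K-1}e^{\ell_{q_0}(z_i)},\quad z_i\overset{i.i.d.}{\sim}q_0,
\end{equation}
and set $J(q)=\E_qU(\ell_q)$.

\begin{proposition}[Tangent Majorant]\label{prop:tangent}
For every Gaussian $q$ and every $u\in\R$,
\[
L_K(q)+u-L_K(q_0)\le\E_qU(\ell_q+u)-J(q_0).
\]
In particular, $L_K$ and $J$ have the same gradient at $q_0$.
\end{proposition}

The next result is where the order $\log K$ arises.

\begin{proposition}[Log-Concavity]\label{prop:U}
If $q_0=\N(m,\Sigma)$ satisfies $\beta\Sigma\preceq b_KI$, then $U$ is log-concave.
\end{proposition}

\subsection{Hidden Concavity}

When $U$ is log-concave, we show that $J$ has a single stationary point on all of $\BW$. Proposition~\ref{prop:tangent} transfers this structure to the IW-ELBO.

\begin{theorem}\label{thm:concave}
The following hold for every $d$, $K$ and $\kappa$.
\begin{itemize}
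\item[(i)] On the set $\{\beta\Sigma\preceq b_KI\}$, the map $m\mapsto L_K(m,\Sigma)$ is strictly concave, and $\overline L_K$ is strictly concave along affine-invariant geodesics.
\item[(ii)] A stationary point of $L_K$ with $\beta\Sigma\preceq b_KI$ is the unique maximizer of $L_K$ over $\BW$.
\end{itemize}
\end{theorem}

Thus $L_K$ has a unique maximizer $q_*$ on $\G$. The next theorem compares $q_*$ with all Gaussians, including those outside the region of concavity.

\begin{theorem}\label{thm:global}
\begin{itemize}
\item[(i)] If $\kappa\le3/2$, then $q_*$ is the unique maximizer of $L_K$ over $\BW$.
\item[(ii)] If $\kappa\le b_K/32$, then
\[
\max_{q\in\BW}L_K(q)-L_K(q_*)\le8\exp\Big(-\frac{b_K}{32\kappa}\Big)=8K^{-c_0/(32\kappa)} .
\]
If in addition $L_K(q_*)-L_{K-1}(q_*)\ge1/K$, then $q_*$ is the unique maximizer over $\BW$.
\end{itemize}
\end{theorem}

The last condition says that the bound is still improving at least as fast as $\log K$. Exact optimality therefore holds in a regime where large-$K$ expansions are uninformative.

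\subsection{Convergence under BW Geometry}

Algorithm~\ref{alg} is the update of \cite{JMT} followed by clipping of the eigenvalues of $\Sigma$. Upper clipping is also used for the ELBO in \cite{Lambert}. It differs from the safeguard in \cite{JMT}, which clips $I+\eta\widehat S$.

\begin{algorithm}[h]
\caption{Clipped BW-IW-ELBO}\label{alg}
\KwIn{any $\N(m_0,\Sigma_0)\in\G$, step size $\eta$.}
\For{$k=0,1,\dots$}{
Compute estimates $\widehat a_k$ and $\widehat S_k=\widehat S_k^\top$ of the BW gradient terms $a_k,S_k$\\
$m_{k+1}\gets m_k+\eta\widehat a_k$\\
$\Sigma_{k+1}\gets(I+\eta\widehat S_k)\Sigma_k(I+\eta\widehat S_k)$, with eigenvalues clipped to $[1/\beta,\,b_K/\beta]$
}
\end{algorithm}

Write $\Delta_k=L_K(q_*)-L_K(m_k,\Sigma_k)$ for the optimization gap. The squared gradient error in the BW norm is $e_k^2=|\widehat a_k-a_k|^2+|(\widehat S_k-S_k)\Sigma_k^{1/2}|^2$.

\begin{theorem}\label{thm:rate}
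There is a universal $C$ such that, if $\kappa\le b_K$ and $0<\eta\beta\le K^{-C}$, then
\[
\Delta_{k+1}\le\big(1-\eta\beta K^{-C}\big)\Delta_k+\tfrac32\eta\,e_k^2 .
\]
\end{theorem}

With exact gradients, $K^{O(1)}\log(\Delta_0/\varepsilon)$ iterations give $\Delta_k\le\varepsilon$ in any dimension. With the unbiased estimator of \cite{JMT}, the conditional mean of $e_k^2$ is the variance of one replicate divided by the number of replicates. That variance may depend on the iterate and on $d$.

\begin{remark}[Smoothness]
Jiang et al.\ ask whether the IW-ELBO needs a backward step like that of \cite{Diao}. The proof gives a one-sided smoothness bound on $\G$, namely \eqref{eq:smooth}, and this makes a backward step unnecessary.
\end{remark}

\section{Spurious Local Maxima}\label{sec:traps}

For $K=1$, no restriction on $\kappa$ is needed. For every other $K$, a restriction is necessary.

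\begin{theorem}\label{thm:trap}
For every $H>0$ there is a constant $C_H$ with the following property. For every $K\ge2$, there are a dimension $d$ and a potential satisfying \eqref{eq:ass} with $\kappa\le C_H\log K$ for which $L_K$ has a local maximizer $q_{\rm loc}$ on $\BW$ with
\[
L_K(q_{\rm loc})\le\max_{q\in\BW}L_K(q)-H .
\]
The same holds with $\BW$ replaced by the family $\{\beta^{-1}I\preceq\Sigma\preceq\alpha^{-1}I\}$.
\end{theorem}

By Theorem~\ref{thm:concave}(i), the latter family has no spurious local maximum when $\kappa\le b_K$. The critical condition number for this family is therefore of exact order $\log K$.

The construction uses the fact that selecting the best of several samples can reward variance. We use this reward to fix the variance of one coordinate at a positive value. A second coordinate then gains by copying the first, with either sign, and the two signs are separated by a barrier.

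\section{Conclusion}\label{sec:conc}

The global guarantees of Gaussian VI extend to the IW-ELBO, uniformly in the dimension, up to condition numbers of order $\log K$. Beyond that order, strong log-concavity no longer rules out traps.

Two limitations remain. First, the constants are not optimized. The proof gives a small $c_0$, so for moderate $K$ the operative statements are those with $b_K=2$ and $\kappa\le3/2$. Second, we do not exclude stationary points with $\beta\Sigma\not\preceq b_KI$. Clipping avoids them, and Theorem~\ref{thm:global} bounds what they could gain, but convergence without clipping remains open.

\begin{thebibliography}{99}\small
\bibitem{AM} \"O.~D. Akyildiz and J. M\'iguez. Convergence rates for optimised adaptive importance samplers. \emph{Stat. Comput.}, 2021.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
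\bibitem{Burda} Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem{CB} E. Challis and D. Barber. Gaussian Kullback-Leibler approximate inference. \emph{JMLR}, 2013.
\bibitem{Cherief} B.-E. Ch\'erief-Abdellatif, R. Douc, A. Doucet and H. Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477.
\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 2004.
\bibitem{CR} D. Cordero-Erausquin and L. Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. arXiv:2111.05110.
\bibitem{DR} K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035.
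\bibitem{Diao} M. Diao, K. Balasubramanian, S. Chewi and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures-Wasserstein space. \emph{ICML}, 2023.
\bibitem{Domke} J. Domke and D. Sheldon. Importance weighting and variational inference. \emph{NeurIPS}, 2018.
\bibitem{FG} M. Fradelizi and O. Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.} 31:327--335, 2004.
\bibitem{JMT} P. Jiang, T. Matsubara and M.-N. Tran. Bures-Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272.
\bibitem{KM} A. Kolesnikov and E. Milman. Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.}, 2017.
\bibitem{Lambert} M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. \emph{NeurIPS}, 2022.
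\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{PP} G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.
\bibitem{Surendran} S. Surendran, A. Godichon-Baggioni and S. Le Corff. Theoretical convergence guarantees for variational autoencoders. arXiv:2410.16750.
\bibitem{XX} C. Xia and C. Xiong. Escobar's conjecture on a sharp lower bound for the first nonzero Steklov eigenvalue. \emph{Peking Math. J.}, 2024.
\end{thebibliography}

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proofs}

We freely use the Pr\'ekopa--Leindler inequality and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. For the Brascamp--Lieb, Poincar\'e and log-Sobolev inequalities, see \cite{BGL}. Differentiation under integrals is justified by \eqref{eq:ass} and Gaussian tails. We begin with some common notation.

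Let $\Psi=U-U'$ and $s=e^y/(e^y+Z)$. Then
\begin{equation}\label{eq:derivs}
U'=K\E s,\qquad\Psi'=K\E s^2,\qquad0\le\Psi''\le2\Psi',\qquad\Psi/U\ge U'/(2K).
\end{equation}
For the last bound, Jensen's inequality gives $U\ge-K\log(1-\E s)\ge U'/(1-\E s/2)$. Also $\E_{q_0}U'(\ell_{q_0})=1$, by exchangeability.

For $q=\N(m,AA^\top)$, write $z=m+A\xi$ and regard $\ell=\ell_q$ as a function of $\xi$. Then $\nabla^2\ell=I-A^\top\nabla^2V\,A$. Define
\[
d\rho=U(\ell)\,d\gamma,\qquad d\mu=\Psi(\ell)\,d\gamma,\qquad\Gamma=\int(\xi\xi^\top-I)\,d\mu .
\]
Along the curve
\begin{equation}\label{eq:curve}
q_t=\N(m+tAh,\ Ae^{tB}A^\top),
\end{equation}
the derivative of $J$ at $t=0$ is $h\cdot\int\xi\,d\mu+\frac12\tr(B\Gamma)$. Two Gaussian integrations by parts give
\begin{equation}\label{eq:Gamma}
\Gamma=\int\big\{\Psi'(\ell)\nabla^2\ell+\Psi''(\ell)\nabla\ell\nabla\ell^\top\big\}d\gamma\succeq\Big(\int\Psi'(\ell)\,d\gamma\Big)(I-\beta A^\top A).
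\end{equation}

Finally, $p=p(x,\cdot)$ is bounded by a multiple of a Gaussian density. Hence, for each $r\in(0,1)$, $\int q^{1-r}p^r\to0$ as $q$ leaves every compact subset of $\BW$. Jensen's inequality gives
\begin{equation}\label{eq:hell}
L_K(q)\le2\log\Big(\sqrt K\int\sqrt{qp}\Big),
\end{equation}
so $L_K$ has compact superlevel sets. If $U$ is log-concave, then $U(y)\le U(0)e^{ry}$ with $r=U'(0)/U(0)\in(0,1)$, so the same is true of $\log J$.

\subsection{Proof of Proposition~\ref{prop:tangent}}

Put $\varphi_0(t)=\E_{q_0}\exp(-e^{\ell_{q_0}+t})$ and $\varphi(t)=\E_q\exp(-e^{\ell_q+u+t})$. Frullani's identity $\log(X/X')=\int_\R(e^{-e^tX'}-e^{-e^tX})\,dt$ gives
\begin{equation}\label{eq:frullani}
U(y)=K\int_\R\varphi_0(t)^{K-1}\big(1-e^{-e^{y+t}}\big)dt .
\end{equation}
The same identity and convexity of the $K$th power give
\[
L_K(q)+u-L_K(q_0)=\int(\varphi_0^K-\varphi^K)\,dt\le K\int\varphi_0^{K-1}(\varphi_0-\varphi)\,dt=\E_qU(\ell_q+u)-J(q_0).
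\]
Equality holds at $(q,u)=(q_0,0)$, so the gradients agree there. \qed

\subsection{Proof of Proposition~\ref{prop:U}}\label{app:U}

\begin{lemma}\label{lem:hazard}
There is a universal $C_0\ge1$ with the following property. Let $b\ge1$, and let $y:\R^d\to\R$ be smooth with $\|\nabla^2y\|\le b$. Put $w=e^y$, and let $\nu$ be the probability measure proportional to $e^{-w}\gamma$. If $\E_\nu w\le e^{-C_0b}$, then $\Var_\nu w\le\E_\nu w$.
\end{lemma}

\begin{proof}
We use a large universal constant $R$, and then take $C_0$ large in terms of $R$. The constants $c,C$ depend on neither.

\emph{Step 1: localization.} It suffices to prove the inequality for $\nu$ conditioned on a large ball, where the conditional mean $r$ of $w$ is at most $2e^{-C_0b}$.

We use \cite[Theorems 1 and 2]{FG} in the following form. Let $f_1,f_2$ be continuous on a compact convex set, and maximize $\int f_2$ over log-concave probability measures on that set with $\int f_1\ge0$. The maximum is attained at a point mass with $f_1\ge0$, or at a measure with log-affine density on a segment. The segment can be oriented so that $f_1$ has nonnegative integral over each initial subsegment.

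Take $f_1=(r-w)e^{-w}\gamma$ and $f_2=(w^2-w-r^2)e^{-w}\gamma$. The uniform measure on the ball is feasible, so it is enough to show that the maximum is nonpositive. A feasible point mass has $w\le r\le1$, hence $f_2\le0$. On a segment, a log-affine density times $\gamma$ is proportional to $\phi(t)=e^{-t^2/2}$ in a suitably translated arclength $t$. So we may assume that $|y''|\le b$ on an interval $[t_-,t_+]$, and that $d\sigma=e^{-w}\phi\,dt$ satisfies
\begin{equation}\label{eq:needle}
\int_{t_-}^tw\,d\sigma\le r\,\sigma([t_-,t])\quad\text{for all }t\in[t_-,t_+].
\end{equation}
We must show that $\int(w^2-w-r^2)\,d\sigma\le0$.

\emph{Step 2: the first crossing.} There is nothing to prove if $w\le1$ throughout. Otherwise let $t_0$ be the first zero of $y$; note that $y(t_-)\le\log r\le-2$ by \eqref{eq:needle}. Put
\[
s=y'(t_0)\ge0,\qquad\varsigma=s+\sqrt b,\qquad\tau=\varsigma/\sqrt b,\qquad I_0=[t_0-1/\varsigma,\,t_0].
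\]
By Taylor's theorem, $I_0\subset[t_-,t_0]$, and on $I_0$ we have $-1\le y\le0$ and $|y'|\le\varsigma$. Thus \eqref{eq:needle} gives $\int_{I_0}\phi\le e^2r\int_{-\infty}^{t_0}\phi$.

For $t\le0$ we have $\phi(t)/\int_{-\infty}^t\phi\ge(1+|t|)/3$. So if $t_0\le0$, then $\varsigma\ge c(1+|t_0|)/r$. If $0\le t_0\le R\sqrt b$, then $\varsigma\ge ce^{-R^2b/2}/r$. For large $C_0$, at least one of the following therefore holds:
\[
\text{(a)}\ \ t_0\ge R\sqrt b,\qquad\qquad\text{(b)}\ \ s\ge Rb^2(1+|t_0|).
\]
In both cases $\phi\ge c\,\phi(t_0)$ on $I_0$.

\emph{Step 3: a trace inequality.} Let $t_1=t_0$ if $s\le4\sqrt b$, and $t_1=\min\{t_+,\,t_0+s/(2b)\}$ otherwise. Put $I_1=[t_-,t_1]$. On $(t_0,t_1)$ we have $y'\ge s/2\ge2\sqrt b$, so $w$ is increasing and convex there. Hence $\max\{w,1\}$ is convex on $I_1$, and it exceeds $w$ by at most one.

By the Bakry--\'Emery criterion and the Holley--Stroock lemma, the normalized restriction of $\sigma$ to $I_1$ satisfies $\operatorname{Ent}(v^2)\le2e\,\E v'^2$. Under this measure, $\chi=2e(R+1)b\,w1_{t\le t_0}$ satisfies $\E e^\chi\le1+e^{2e(R+1)b}r\le2$. The entropy inequality $\E\chi v^2\le\operatorname{Ent}(v^2)+\E v^2\log\E e^\chi$ now yields
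\begin{equation}\label{eq:trace}
(R+1)b\int_{t_-}^{t_0}wv^2\,d\sigma\le\int_{I_1}(v'^2+v^2)\,d\sigma
\end{equation}
for every smooth $v$.

\emph{Step 4: the contribution of $I_1$.} Let $r_1\le r$ be the mean of $w$ on $I_1$, and let $P=t^2/2+w$. Solve $v'-P'v=w-r_1$ with $v=0$ at both ends of $I_1$. Integration by parts on $I_1$ gives
\[
\int(w-r_1)^2d\sigma=\int(v'^2+P''v^2)\,d\sigma=-\int w'v\,d\sigma .
\]
Consequently
\[
D:=\int_{I_1}(w-w^2+r_1^2)\,d\sigma=\int_{I_1}\big\{v'^2+v^2+wy''v^2+w(1+y'v)^2\big\}d\sigma .
\]
Apply \eqref{eq:trace} and $y''\ge-b$, and then minimize pointwise over $v$. This gives $D\ge D_0-D_1$, where
\[
D_0=\int_{I_0}\frac{Rb}{Rb+y'^2}\,w\,d\sigma,\qquad D_1=\int_{t_0}^{t_1}\frac{b}{y'^2-b}\,w\,d\sigma .
\]
With $Q=\phi(t_0)/\sqrt b$, Step 2 shows that
\[
D_0\ge\frac{cQR}{\tau(R+\tau^2)}\ge\frac{cQ}{\tau^3}.
\]
If $t_1>t_0$, then at a point $t_0+h\le t_1$ we have $we^{-w}\le1/w\le e^{-sh/2}$ and $\phi\le\phi(t_0)e^{-t_0h}$. In both cases (a) and (b), $s/2+t_0\ge c\sqrt b(\tau+R)$. Therefore
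\[
D_1\le\frac{CQ}{\tau^2(\tau+R)}\le\frac CR\,D_0 .
\]

\emph{Step 5: the remainder.} Suppose $t_1<t_+$. Since $w^2e^{-w}\le1$, we have $D_2:=\int_{t_1}^{t_+}w^2d\sigma\le\int_{t_1}^\infty\phi$. We claim that $D_2\le CQ/(R\tau^3)$.

In case (a), $D_2\le Qe^{-t_0(t_1-t_0)}/R$. Either $\tau\le5$, or $t_0(t_1-t_0)\ge R\tau/4$, and the claim follows. In case (b), $h=t_1-t_0=s/(2b)$ is at least $Rb(1+|t_0|)/2$, so $D_2\le\phi(t_0)e^{-h^2/4}$. Since $\tau\le4h\sqrt b$ and $b\le h$, we get $\tau^3D_2\le64Qh^5e^{-h^2/4}\le CQ/R$.

Combining these estimates, for large $R$,
\[
\int_{t_-}^{t_+}(w^2-w-r^2)\,d\sigma\le-D+D_2\le-(1-C/R)D_0\le0.\qedhere
\]
\end{proof}

We fix $c_0=1/(2C_0)$.

\begin{proof}[Proof of Proposition~\ref{prop:U}]
First suppose that $b_K=2$. Then $\nabla^2\ell\succeq-I$, so $\log Z$, as a function of $\boldsymbol\xi=(\xi_1,\dots,\xi_{K-1})$, also has Hessian at least $-I$. The function $g(t)=\log\log(1+e^t)$ is concave with $0<g'<1$. Hence $g(y-\log Z)-|\boldsymbol\xi|^2/2$ is jointly concave in $(y,\boldsymbol\xi)$, and Pr\'ekopa's theorem applies.

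Now suppose that $b_K>2$. Then $K-1\ge\sqrt K=e^{C_0b_K}$ and $\|\nabla^2\ell\|\le b_K$. Let $\omega=\varphi_0^{K-1}$ and $R=-\omega'/\omega$. In the notation of Lemma~\ref{lem:hazard}, applied to $\ell+t$,
\[
R(t)=(K-1)\E_\nu w,\qquad R'(t)=(K-1)(\E_\nu w-\Var_\nu w).
\]
So $R'\ge0$ wherever $R\le1$. Thus, for $s\in(0,1)$, the function $R-s$ never passes from positive to negative values.

Fix $y$, and let $T$ have density proportional to $\omega(t)\exp(y+t-e^{y+t})$. Differentiating \eqref{eq:frullani} and integrating by parts gives
\[
s:=(\log U')'(y)=\E R(T)=\E(1-e^{y+T})\in(0,1).
\]
Choose $t_0$ with $(R(t)-s)(t-t_0)\ge0$ for all $t$. One more differentiation gives
\[
(\log U')''(y)=-\E\big[(R(T)-s)(e^{y+T}-e^{y+t_0})\big]\le0 .
\]
Hence $U'$ is log-concave, and so is $U(y)=\int_{-\infty}^yU'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}

In the next two lemmas, $U$ is a log-concave function of the form \eqref{eq:U}. The Gaussian $q$ is arbitrary and need not be the reference Gaussian. Put $\psi=\log U$. Since $0<\psi'<1$, the function
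\begin{equation}\label{eq:H}
\mathcal H(s,t)=s+\psi(t-s)
\end{equation}
is concave and nondecreasing in each argument.

\begin{lemma}\label{lem:poincare}
For $f\in C_c^\infty(\R^d)$, we have $\inf_{k\in\R}\int(f-k)^2d\mu\le\int|\nabla f|^2d\rho$.
\end{lemma}

\begin{proof}
It suffices to prove the inequality on a ball and let the radius grow. Let $g$ be a nonconstant Neumann eigenfunction on the ball, so that $\operatorname{div}(\rho\nabla g)=-\Lambda g\mu$ in terms of densities. We need $\Lambda\ge1$. With $X=\Delta g-\xi\cdot\nabla g$ and $Y=\nabla\ell\cdot\nabla g$, the equation reads $UX+U'Y=-\Lambda\Psi g$.

Define $T(y)=\int_0^\infty e^{-s}U(y+s)\,ds$. Log-concavity gives $T\le U/(1-\psi')=U^2/\Psi$. Also $T'>0$ and $T-T'=U$.

For a measure $e^{-W}$ on a ball and a Neumann function $g$, the weighted Reilly formula \cite{KM} gives
\[
\int(\Delta g-\nabla W\cdot\nabla g)^2e^{-W}\ge\int\nabla^2W(\nabla g,\nabla g)\,e^{-W}.
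\]
Apply it to $e^{-W}=T(\ell)\gamma$ and use $\nabla^2\ell\preceq I$. The result is
\[
\int(TX^2+2T'XY+T''Y^2)\,d\gamma\ge\int(T-T')|\nabla g|^2d\gamma=\int|\nabla g|^2d\rho=\Lambda\int g^2d\mu .
\]
On the other hand, $T'=T-U$ and $T''=T-U-U'$ give the pointwise identity
\[
\frac{(UX+U'Y)^2}{\Psi}-(TX^2+2T'XY+T''Y^2)=\Big(\frac{U^2}\Psi-T\Big)(X+Y)^2\ge0 .
\]
Hence $\Lambda^2\int g^2d\mu\ge\Lambda\int g^2d\mu$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $\jmath(t)=\E_{q_t}U(\ell_{q_t}+ut)$ along \eqref{eq:curve}, where $u\in\R$. If $B=0$ or $\int\xi\,d\mu=0$, then at $t=0$,
\begin{equation}\label{eq:second}
\jmath''-\frac{\jmath'^2}{\jmath}\le-\alpha_0\int\frac{U'\Psi}{U}(\ell)\,\big|h+\tfrac12B\xi\big|^2d\gamma,\qquad\alpha_0=\min\{1,\alpha\lambda_{\min}(\Sigma)\}.
\end{equation}
\end{lemma}

\begin{proof}
In the coordinate $\xi$ we have $\jmath(t)=\int e^{G(t,\xi)}d\xi$. Here $G=\mathcal H(G_1,G_2)$ and, up to additive constants,
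\[
G_1=-\tfrac12(\xi-th)^\top e^{-tB}(\xi-th)-\tfrac t2\tr B,\qquad G_2=-V(m+A\xi)+ut .
\]
The left side of \eqref{eq:second} equals $\int\{(\partial_tG-\jmath'/\jmath)^2+\partial_t^2G\}\,d\rho$.

Let $\mathcal Lg=\Delta g+\nabla G\cdot\nabla g$. The functions $\mathcal Lg$ with $g\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\rho)$, because square-integrable $\mathcal L$-harmonic functions are constant \cite{CFM,BGL}. So a smooth mean-zero $f\in L^2(\rho)$ satisfies
\[
\int f^2d\rho=\sup_g\int\{2\nabla f\cdot\nabla g-(\mathcal Lg)^2\}\,d\rho .
\]
With $v=\nabla g$, Bochner's formula reads $\int(\mathcal Lg)^2d\rho=\int\{|\nabla v|^2-\nabla^2G(v,v)\}\,d\rho$. Therefore
\[
\jmath''-\frac{\jmath'^2}{\jmath}=\sup_{v=\nabla g}\int\Big\{\frac{d^2}{dt^2}G(t,\xi+tv)\Big|_{t=0}-|\nabla v|^2\Big\}d\rho .
\]
Along $(t,\xi+tv)$, the second derivative of $G_1$ is $\frac12|B\xi|^2-|v-h-B\xi|^2$, and that of $G_2$ is at most $-\alpha_0|v|^2$. Since $\mathcal H$ is concave, the integral is at most
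\[
\int\big\{\tfrac12|B\xi|^2-|v-h-B\xi|^2\big\}d\mu-\int|\nabla v|^2d\rho-\alpha_0\int|v|^2U'(\ell)\,d\gamma .
\]
Write $v=\bar v+v_0$, where $\bar v$ is the $\mu$-mean. By Lemma~\ref{lem:poincare}, $\int|\nabla v|^2d\rho\ge\int|v_0|^2d\mu$. Since $B\xi$ has $\mu$-mean zero, the first two terms are at most
\[
-\int\big\{2|v_0-\tfrac12B\xi|^2+|\bar v-h|^2\big\}d\mu\le-\int|v-h-\tfrac12B\xi|^2d\mu .
\]
Finally, $\Psi|v-k|^2+\alpha_0U'|v|^2\ge\alpha_0(U'\Psi/U)|k|^2$ for all vectors $v,k$.
\end{proof}

Take $u=0$. The case $B=0$ shows that $\log J$ has a negative definite Hessian in $m$, so its maximizer in $m$ is a differentiable function of $\Sigma$. At that maximizer, $\int\xi\,d\mu=0$. Letting $Ah$ be the velocity of the maximizer, we obtain
\begin{equation}\label{eq:Jconc}
\Sigma\mapsto\max_m\log J(m,\Sigma)\ \text{ is strictly concave along all affine-invariant geodesics.}
\end{equation}

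\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Let $q$ satisfy $\beta\Sigma\preceq b_KI$, and use it as the reference Gaussian. Then $U$ is log-concave by Proposition~\ref{prop:U}. Choose $u$ so that $\jmath'(0)=0$. Proposition~\ref{prop:tangent} gives $\frac{d^2}{dt^2}L_K(q_t)|_{t=0}\le\jmath''(0)$, and it shows that $\int\xi\,d\mu=0$ exactly when $\nabla_mL_K=0$. So the right side of \eqref{eq:second} bounds the second derivative of $L_K$ whenever $B=0$ or $\nabla_mL_K=0$. Part (i) follows in the same way as \eqref{eq:Jconc}.

If $q$ is stationary for $L_K$, it is stationary for $J$. By concavity in $m$ and \eqref{eq:Jconc}, it is the unique global maximizer of $J$. Thus $L_K(q')-L_K(q)\le J(q')-J(q)<0$ for every $q'\ne q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

We take $A=\Sigma^{1/2}$. Consider a maximizer of $L_K$ over $\{I\preceq\beta\Sigma\preceq bI\}$, where $b>1$, and use it as the reference Gaussian. The first-order conditions give $\int\xi\,d\mu=0$ and $\Gamma=\Gamma_+-\Gamma_-$. Here $\Gamma_\pm\succeq0$ are supported on the eigenspaces of $\beta\Sigma$ with eigenvalues $b$ and $1$, respectively. By \eqref{eq:Gamma}, $\Gamma_-=0$.

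\emph{Part (i).} Take $b=3/2$, and let $P$ be the projection onto the eigenspace with eigenvalue $b$. Since $\kappa\le3/2$,
\[
-\tfrac12I\preceq\nabla^2\ell\preceq\tfrac13(I-P).
\]
The first argument in the proof of Proposition~\ref{prop:U} applies with $g(t)=-2\log(1+e^{-t})$, whose slope lies in $(0,2)$. It shows that $\Psi'$, and hence $\Psi$, is log-concave. By \eqref{eq:derivs}, $0\le\Psi'/\Psi\le2$. So the negative log-density of $\mu$ has Hessian at least $P+\frac13(I-P)$.

The Brascamp--Lieb inequality gives $P\Gamma P\preceq0$, and hence $\Gamma=0$. The maximizer is therefore stationary. By Theorem~\ref{thm:concave}(ii) it is the unique global maximizer, and it equals $q_*$.

\emph{Part (ii).} Use $q_*$ as the reference Gaussian, so that $U$ is log-concave. If $\Gamma=0$ at $q_*$, Theorem~\ref{thm:concave}(ii) finishes the proof. Assume otherwise.

Call $q$ \emph{$\theta$-critical} if $\alpha\Sigma\preceq\theta I$, $\int\xi\,d\mu=0$, and $\Gamma\succeq0$ is supported on $E=\ker(\alpha\Sigma-\theta I)$. A maximizer of $J$ over $\{\alpha\Sigma\preceq\theta I\}$ is $\theta$-critical. Also $q_*$ is $\theta_0$-critical, with $\theta_0=b_K/\kappa\ge32$. We claim that, for $\theta\ge32$, every $\theta$-critical $q$ with $\Gamma\ne0$ satisfies
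\begin{equation}\label{eq:claim}
\lambda:=\frac{\int U'(\ell)\,d\gamma}{J(q)}\ge\frac12,\qquad\frac{\tr\Gamma}{J(q)}\le\frac{64}\theta e^{-\theta/32}.
\end{equation}

To prove this, write $\xi=(y,\zeta)\in E\times E^\perp$ and $k=\dim E$. Let $\bar y$ and $v=\E|y-\bar y|^2$ be the mean and total variance of $y$ under $\bar\rho=\rho/J(q)$. Define
\[
n(y,u)=\int U(\ell(y,\zeta)+u)\,\gamma(d\zeta).
\]
The function $\ell-|\zeta|^2/2+(\theta-1)|y|^2/2$ is concave. By \eqref{eq:H} and Pr\'ekopa's theorem, $n(y,u+\frac{\theta-1}2|y|^2)$ is jointly log-concave. Its tangent inequality reads
\[
\log n(y',0)\le\log n(y,0)+\nabla_y\log n(y,0)\cdot(y'-y)-\tfrac{\theta-1}2\,\partial_u\log n(y,0)\,|y'-y|^2 .
\]
Average over independent $y,y'$ drawn from $\bar\rho$. Integration by parts shows that the gradient term has mean $k-v$. The positive function $\partial_u\log n$ has mean $\lambda$, and $\E_{y'}|y'-y|^2\ge v$. Hence
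\[
v\big\{1+\tfrac{\theta-1}2\lambda\big\}\le k .
\]
Since $\mu$ is centered,
\begin{equation}\label{eq:trG}
0\le\tr\Gamma\le\int(|y-\bar y|^2-k)\,d\mu .
\end{equation}
Also $\mu\le\rho$, and $\mu$ has mass $(1-\lambda)J(q)$. So $(1-\lambda)k\le v$. The two bounds on $v$ give $1-\lambda\le2/(\theta-1)$. Thus $\lambda\ge1/2$ and $v\le k/8$.

By Markov's inequality, the set $F=\{|y-\bar y|^2\le k/4\}$ has $\bar\rho(F)\ge1/2$. For $t\ge k$, let $F_t=\{|y-\bar y|^2\ge t\}$. At the midpoint of a point of $F$ and a point of $F_t$, strong convexity makes $-V$ exceed its average by at least $\theta t/32$. The Pr\'ekopa--Leindler inequality and \eqref{eq:H} give
\[
\sqrt{\rho(F)\rho(F_t)}\le\int U(\ell-\theta t/32)\,d\gamma\le J(q)\,e^{-\lambda\theta t/32}.
\]
The last step uses log-concavity of $u\mapsto\int U(\ell+u)\,d\gamma$. Hence $\bar\rho(F_t)\le2e^{-\theta t/32}$. By \eqref{eq:trG}, $\tr\Gamma/J(q)\le\int_k^\infty\bar\rho(F_t)\,dt$, which proves \eqref{eq:claim}.

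Now let $q$ be $\theta$-critical, and let $q'$ have covariance $Ae^BA\preceq(\theta'/\alpha)I$. By \eqref{eq:Jconc} and $B\preceq e^B-I$,
\[
\log J(q')-\log J(q)\le\frac{\tr(\Gamma B)}{2J(q)}\le\Big(\frac{\theta'}\theta-1\Big)\frac{\tr\Gamma}{2J(q)} .
\]
Taking $\theta'=\theta=\theta_0$ shows that $q_*$ maximizes $J$ over $\{\alpha\Sigma\preceq\theta_0I\}$. Taking $\theta=2^j\theta_0$ and $\theta'=2\theta$, and summing over $j\ge0$, gives
\[
\log\max J-\log J(q_*)\le2e^{-\theta_0/32}<1 .
\]
At $q_*$ we have $\lambda=1/J(q_*)$, so $J(q_*)\le2$. Therefore $\max J-J(q_*)\le8e^{-\theta_0/32}$, and Proposition~\ref{prop:tangent} gives the stated bound.

Finally, $J(q_*)=K\{L_K(q_*)-L_{K-1}(q_*)\}+K\log\frac K{K-1}$. Under the additional hypothesis this exceeds $2$, which forces $\Gamma=0$ at $q_*$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Rescale so that $\beta=1$, and note that $\kappa\le b_K\le K$. Let $\Lambda$ denote a universal power of $K$, enlarged finitely many times so that all the inequalities below hold. Regard $L=L_K$ as a function of $\vartheta=(m,A)$. Up to an additive constant,
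\begin{equation}\label{eq:reparam}
L(\vartheta)=\log|\det A|+\E\log\sum_i\exp\{-V(m+A\xi_i)+|\xi_i|^2/2\}.
\end{equation}
Its gradient is $g=(a,SA)$, and $A^\top SA=\Gamma$ when the current point is the reference Gaussian. Let $\mathcal C$ be the set where the singular values of $A$ lie in $[1,\sqrt{b_K}]$. Clipping singular values gives a nearest point of $\mathcal C$. So Algorithm~\ref{alg} is projected gradient ascent on $\mathcal C$, with a gradient estimate $\widehat g$ satisfying $|\widehat g-g|=e_k$.

\emph{Step 1: one-sided smoothness.} Log-sum-exp is convex and $\nabla^2V\preceq I$, so the second term of \eqref{eq:reparam} has Hessian at least $-KI$. On $\{\Sigma\succeq I\}$, the function $\log\det\Sigma$ has Hessian at least $-I$. If $A$ is replaced by $A+D$ within $\mathcal C$, then $\Sigma$ changes by $DA^\top+AD^\top+DD^\top$, which has norm at most $2\sqrt{b_K}|D|$. Hence
\begin{equation}\label{eq:smooth}
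L(\vartheta+\delta)\ge L(\vartheta)+\langle g,\delta\rangle-2K|\delta|^2\qquad(\vartheta,\ \vartheta+\delta\in\mathcal C).
\end{equation}
The step of the algorithm maximizes $\langle\widehat g,\delta\rangle-|\delta|^2/(2\eta)$ over feasible $\delta$. For $\eta\le1/(8K)$, \eqref{eq:smooth} and two applications of Young's inequality show that every feasible $\delta$ satisfies
\begin{equation}\label{eq:step}
\Delta_k-\Delta_{k+1}\ge\mathcal P(\delta)-\tfrac32\eta e_k^2,\qquad\mathcal P(\delta):=\langle g,\delta\rangle-|\delta|^2/\eta .
\end{equation}

\emph{Step 2: strong concavity.} Let $P(\xi)=|h+B\xi/2|^2$. The Carbery--Wright inequality \cite{CW} for nonnegative quadratic polynomials gives $\gamma(P\le\varepsilon\E P)\le C\sqrt\varepsilon$. Take $\varepsilon=(2CK)^{-2}$. Since $U'\le K$ and $\E U'(\ell)=1$, we get $\E[U'(\ell)1_{P>\varepsilon\E P}]\ge1/2$. Then \eqref{eq:derivs} and the Cauchy--Schwarz inequality give
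\[
\int\frac{U'\Psi}U(\ell)\,P\,d\gamma\ge\frac{\E[U'(\ell)^2P]}{2K}\ge cK^{-3}(|h|^2+|B|^2).
\]
Also $\alpha_0\ge1/\kappa$ on $\G$. So both concavity statements of Theorem~\ref{thm:concave}(i) hold on $\G$ with modulus $\Lambda^{-1}$.

Let $\bar m$ be the optimal mean for the current $\Sigma$, and let $Ae^BA^\top$ be the covariance of $q_*$. Then $\|B\|\le\log b_K$. Split $\Delta_k=\Delta'+\Delta''$, where $\Delta'=\overline L_K(\Sigma)-L(m,A)$. Strong concavity gives
\begin{equation}\label{eq:sc}
\Delta'\le\Lambda|a|^2,\quad|m-\bar m|\le\Lambda|a|,\quad|B|^2\le\Lambda\Delta'',\quad\tfrac12\langle\nabla_AL(\bar m,A),AB\rangle\ge\Delta'' .
\end{equation}

\emph{Step 3: moving the mean.} For a unit vector $e$, put $f_1=e\cdot\nabla V$ and $f_2=\nabla V\cdot AB\xi$, with $\nabla V$ evaluated at $m'+A\xi$. The Hessian of log-sum-exp is a covariance under the normalized weights, each of which is at most one. So the mixed derivative of \eqref{eq:reparam} at $(m',A)$, in the directions $e$ and $AB$, has absolute value at most
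\[
K|AB|+K\sqrt{\Var_\gamma f_1\,\Var_\gamma f_2}.
\]
The Gaussian Poincar\'e inequality gives $\Var_\gamma f_1\le b_K$. Applied to $f_2$, and then to $BA^\top\nabla V$, it gives
\[
\sqrt{\Var_\gamma f_2}\le2b_K|B|+\sqrt{b_K}\,\|B\|\,|\E_\gamma\nabla V| .
\]
At $m'=\bar m$ we have $\E[U'(\ell)f_1]=0$, so $|\E f_1|=|\E[U'(\ell)(f_1-\E f_1)]|\le\sqrt{Kb_K}$. For general $m'$, it follows that $|\E_\gamma\nabla V|\le K+|m'-\bar m|$. The mixed derivative is therefore at most $\Lambda(|B|+|m'-\bar m|)$ in absolute value. Integrating from $\bar m$ to $m$ and using \eqref{eq:sc}, we obtain
\[
\tfrac12\tr(\Gamma B)=\tfrac12\langle\nabla_AL(m,A),AB\rangle\ge\tfrac12\Delta''-\Lambda|a|^2 .
\]

\emph{Step 4: two trial steps.} The step $\delta=(\eta a/2,0)$ has $\mathcal P(\delta)=\eta|a|^2/4$. For $t\in[0,1]$, the step $\delta_t=(0,A(e^{tB/2}-I))$ is also feasible, and $|\delta_t|^2\le\Lambda t^2\Delta''$. The matrix $e^{tB/2}-I-tB/2$ is positive semidefinite with trace at most $\Lambda t^2\Delta''$. Moreover $\Gamma\succeq-b_KI$, by \eqref{eq:Gamma} and $\Psi'\le U'$. Hence
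\[
\mathcal P(\delta_t)\ge t\big(\tfrac12\Delta''-\Lambda|a|^2\big)-\Lambda t^2\Delta''/\eta .
\]
At $t=\eta/(4\Lambda)$, this is $t\Delta''/4-\eta|a|^2/4$. Averaging the two trial values with weights $2/3$ and $1/3$ gives
\[
\max_\delta\mathcal P(\delta)\ge\frac{\eta|a|^2+t\Delta''}{12}\ge\frac{\eta\Delta_k}{48\Lambda}.
\]
Substitution in \eqref{eq:step} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:trap}}

We first build a cost with two wells on bivariate Gaussians. We then approximate it by an IW-ELBO that contains one extra noise variable. Finally, we realize this noise inside a strongly log-concave posterior. In this proof, constants may depend on parameters that have already been fixed.

\emph{Step 1: a cost with two wells.} Let $p_k$ be the $\operatorname{Bin}(K,1/K)$ probabilities, or the Poisson(1) probabilities if $K=\infty$. Then $p_0\ge1/4$ and $p_2>0$. For a parameter $\theta\in\R$, put
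\[
f(y)=\tfrac12(y_1-4)^2+\tfrac12\big(y_2^2-(y_1-\theta)^2\big)_+,\qquad y\in\R^2 .
\]
This is $\frac12\max\{y_2^2,(y_1-\theta)^2\}$ plus an affine function, so it is convex and grows quadratically. Let $\nu$ be a possibly degenerate Gaussian on $\R^2$, with independent samples $Y,Y^1,Y^2,\dots$. Define
\[
F_\epsilon(\nu)=p_0\,\E[f(Y)+\epsilon Y_2]+\sum_{k\ge1}p_k\,\E\min_{i\le k}\big\{(Y^i_1)_++\epsilon Y^i_2\big\}.
\]
This cost is concave in $\epsilon$, continuous in $\nu$, and coercive uniformly in $\epsilon\in[0,1]$.

If $Y_1\sim\N(m_1,\sigma^2)$, then $F_0=j(m_1,\sigma)+\frac{p_0}2\E(Y_2^2-(Y_1-\theta)^2)_+$, where $j$ does not depend on $\theta$. On the line $\sigma=0$, $j$ is minimized at $m_1=4-(1-p_0)/p_0\ge1$. Its right derivative in $\sigma$ at that point is $\sum_{k\geq1}p_k\E\min_{i\le k}\xi_i<0$, with $\xi_i$ standard normal. So every minimizer of $j$ has $\sigma>0$. The minimizers of $F_0$ are then exactly the laws for which $(m_1,\sigma)$ minimizes $j$ and
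\[
Y_2=\varrho\,(Y_1-\theta),\qquad|\varrho|\le1 .
\]

For a minimizer of $j$, let $\mathcal I_k$ be the set of indices $i\le k$ that minimize $(Y_1^i)_+$. Put
\[
e_-=p_0m_1+\sum_{k\ge1}p_k\E\min_{i\in\mathcal I_k}Y_1^i,\qquad e_+=p_0m_1+\sum_{k\ge1}p_k\E\max_{i\in\mathcal I_k}Y_1^i .
\]
Two samples are both negative with positive probability, so $e_-<e_+$. At a minimizer of $F_0$, the right derivative of $F_\epsilon$ at $\epsilon=0$ is $\varrho(e_--\theta)$ if $\varrho\ge0$, and $\varrho(e_+-\theta)$ if $\varrho\le0$. Taking extrema over the minimizers of $j$, set $g_0=(\sup e_+-\inf e_-)/3>0$ and $\theta=\inf e_-+g_0$.

Let $\Sigma_{12}$ be the covariance of $Y_1$ and $Y_2$. We claim that, as $\epsilon\downarrow0$, the minimum of $F_\epsilon-\min F_0$ equals
\[
-\epsilon g_0+o(\epsilon)\ \text{ on }\{\Sigma_{12}\ge0\},\qquad-2\epsilon g_0+o(\epsilon)\ \text{ on }\{\Sigma_{12}\le0\},\qquad o(\epsilon)\ \text{ on }\{\Sigma_{12}=0\}.
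\]
The upper bounds follow by testing minimizers of $F_0$. For the lower bounds, constrained minimizers $\nu_\epsilon$ converge along subsequences to minimizers of $F_0$. For $\epsilon<\epsilon_1$, concavity gives
\[
\frac{F_\epsilon(\nu_\epsilon)-\min F_0}{\epsilon}\ge\frac{(F_{\epsilon_1}-F_0)(\nu_\epsilon)}{\epsilon_1}.
\]
Letting $\epsilon\to0$ and then $\epsilon_1\to0$ proves the claim.

Fix a small $\epsilon$ and write $F=F_\epsilon$. Let $\mathcal O=\{\Sigma_{12}>0,\ \E|Y|^2<R\}$ with $R$ large. Define $\overline{\mathcal O}$ by the corresponding weak inequalities, and put $\partial\mathcal O=\overline{\mathcal O}\setminus\mathcal O$. By continuity, there are non-degenerate $\nu_+\in\mathcal O$ and $\nu_-$, both with $\E|Y|^2<R$, such that
\begin{equation}\label{eq:wells}
F(\nu_+)<\min_{\partial\mathcal O}F,\qquad F(\nu_-)<\min_{\overline{\mathcal O}}F .
\end{equation}
For fixed $(\theta,\epsilon)$, $F$ converges locally uniformly as $K\to\infty$. So the choice of $(\theta,\epsilon,R,\nu_\pm)$ for $K=\infty$ works for all large $K$. Finitely many choices therefore cover every $K\ge2$, with a uniform positive margin in \eqref{eq:wells}.

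\emph{Step 2: approximation uniformly in $K$.} Let $N$ be standard normal. Define $n_K$ by $\Pr(N\ge n_K)=1/K$, and set
\[
\tau_K=1+n_K\le C\sqrt{\log K},\qquad T=\tau_K(n_K-N).
\]
The normal hazard rate at $n_K$ lies in $[\tau_K/3,\tau_K]$. Hence $K$ times the density of $T$ at $t$ is at most $e^{t_+}$. For independent copies $T_1,\dots,T_K$, put $T_*=(\min_iT_i)_+$. Log-concavity of the normal distribution function gives $\Pr(T_*>t)\le e^{-t/3}$. The number of $i$ with $T_i\le0$ has law $(p_k)$.

For $M\ge4$, define the convex function
\[
\Phi(y,t)=\max\{0,\ y_1,\ Mt+f(y)\}+\epsilon y_2 .
\]
Take a fine Moreau envelope of $M\Phi$, mollify it, and add $2(1+|y|^2)$. This gives a smooth $W$ such that $W-2|y|^2$ is convex, $\nabla^2W$ and $\partial_tW$ are bounded, and
\[
|y|^2\le W-M\Phi\le3(1+|y|^2).
\]
For non-degenerate $\nu=\N(m,\Sigma)$, write $Y^i=m+\Sigma^{1/2}\xi_i$, independently of the $T_i$, and set
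\[
\mathcal L(\nu)=\E\log\frac1K\sum_i\frac{e^{-W(Y^i,T_i)}}{\nu(Y^i)}
=\text{const}+\tfrac12\log\det\Sigma+\E\log\sum_ie^{G_i}.
\]
Here $G_i=M^2T_*-W(Y^i,T_i)+|\xi_i|^2/2$, and the constant does not depend on $\nu$. We claim that
\begin{equation}\label{eq:limit}
M^{-1}\E\log\sum_ie^{G_i}\to-F(\nu)\quad\text{as }M\to\infty,\text{ uniformly in $K$ and in }\E|Y|^2\le R .
\end{equation}

Let $\mathcal A=\{i:T_i\le T_*\}$. For $i\in\mathcal A$, put $X_i=(Y_1^i)_++\epsilon Y_2^i$ if $T_*=0$, and $X_i=f(Y^i)+\epsilon Y_2^i$ otherwise. Then $\E\min_{\mathcal A}X_i=F(\nu)$. With $C$ large, define
\[
\delta=\min\Big\{\min_i|T_i|,\ \min_{i\notin\mathcal A}(T_i-T_*)\Big\},\qquad\Xi=C\sum_{i\in\mathcal A}(1+|\xi_i|^2).
\]
The bounds on $T$ and $T_*$ show that $\sup_K\Pr(\delta\le s)\to0$ as $s\to0$. Also $\sup_K\E\Xi^2<\infty$. For $i\in\mathcal A$,
\[
0\le\Phi(Y^i,T_i)-MT_*-X_i\le\Xi\,1\{M\delta\le\Xi\}.
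\]
Hence $M^{-1}\log\sum_{\mathcal A}e^{G_i}$ differs from $-\min_{\mathcal A}X_i$ by at most $C\Xi/M+\Xi1\{M\delta\le\Xi\}$. The mean of this error tends to zero uniformly.

For the other indices, $\Phi\ge Mt-C$ gives
\[
\sum_{i\notin\mathcal A}e^{G_i}\le e^{CM-M^2\delta/2}\,\Theta^4,\qquad\Theta=1+e^{2T_*}\sum_{T_i>0}e^{-2T_i+|\xi_i|^2/8},
\]
and $\sup_K\E\log\Theta<\infty$. These indices increase $M^{-1}\log\sum e^{G_i}$ by at most $M^{-1}\log(2\Theta^4)+(C\Xi-M\delta/2)_+$. The mean of this also tends to zero uniformly, which proves \eqref{eq:limit}.

The term $\log\det\Sigma$ is bounded above on $\overline{\mathcal O}$ and is finite at $\nu_\pm$. By \eqref{eq:wells} and \eqref{eq:limit}, we can fix $M$, depending only on $H$, so that for every $K$,
\begin{equation}\label{eq:wells2}
\mathcal L(\nu_+)>1+\sup_{\partial\mathcal O}\mathcal L,\qquad\mathcal L(\nu_-)>H+1+\sup_{\overline{\mathcal O}}\mathcal L .
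\end{equation}
From now on, suprema are over non-degenerate laws.

\emph{Step 3: realizing the noise.} Fix $K$. Let $g(t)$ be the multiple of $\sin t-\frac12e^{3/2}\sin2t$ with $\E_\gamma g^2=1$. It is odd, and $\E_\gamma g'=0$. For $z=(y,\zeta)\in\R^2\times\R^D$, define
\[
N_D(\zeta)=D^{-1/2}\sum_{j=1}^Dg(\zeta_j),\qquad p(x,z)=\exp\big\{-W\big(y,\tau_K(n_K-N_D(\zeta))\big)\big\}\,\gamma(\zeta).
\]
We have $|\nabla N_D|\le C$ and $\|\nabla^2N_D\|\le CD^{-1/2}$. So for large $D$,
\[
\tfrac12I\preceq\nabla^2V\preceq(C_H\log K)I .
\]
By the central limit theorem, $L_K(\nu\otimes\gamma)\to\mathcal L(\nu)$ as $D\to\infty$. We now show that no other Gaussian does better. For $\mathcal S=\overline{\mathcal O}$ or $\partial\mathcal O$, we claim that
\begin{equation}\label{eq:upper}
\limsup_{D\to\infty}\ \sup\{L_K(q):\ \text{the $y$-marginal of $q$ lies in }\mathcal S\}\le\sup_{\mathcal S}\mathcal L .
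\end{equation}

Take such Gaussians $q_D=\N(m_D,\Sigma_D)$, with marginals $\nu_D$ and with $L_K(q_D)$ bounded below. Since $p\le C\gamma$, \eqref{eq:hell} bounds $\int\sqrt{q_D\gamma}$ away from zero. The explicit formula for this Gaussian integral shows that $|m_D|$, $|\Sigma_D-I|$ and $\|\Sigma_D^{-1}\|$ are bounded. Write $(Y,\zeta)=m_D+\Sigma_D^{1/2}\xi$. Then
\[
G=\log\frac{\nu_D(Y)\gamma(\zeta)}{q_D(Y,\zeta)}
\]
is a quadratic polynomial in $\xi$ that is bounded in $L^2$, and $\E[e^G\mid Y]=1$.

We show that $N_D(\zeta)$ is asymptotically standard normal and independent of $(Y,G)$, by a Gaussian integration-by-parts argument as in \cite{NP}. Below, $j$ ranges over the $D$ coordinates of $\zeta$. If $u$ is bounded and even with $\E_\gamma u=0$, expanding the square gives, for every vector $h$ and matrix $B$,
\begin{equation}\label{eq:orth}
\E\Big(\sum_ju(\xi_j)(h+B\xi)_j\Big)^2\le C(|h|^2+|B|^2).
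\end{equation}
Taylor's theorem and \eqref{eq:orth} with $u=g'$ show that $N_D(\zeta)-N'\to0$ in $L^1$, where $N'=D^{-1/2}\sum_jg(\xi_j)$.

Next let $u$ be the bounded solution of $tu-u'=g$. It is even, with $\E u=\E g'=0$ and $\E ug'=\E g^2=1$. Let $P$ be a fixed linear combination of $Y_1,Y_2,G$, and put $\chi(s)=\E e^{isN'+iP}$. Integration by parts gives
\[
\chi'(s)=-\E\Big[\Big(\frac sD\sum_j(ug')(\xi_j)+\frac1{\sqrt D}\sum_ju(\xi_j)\partial_jP\Big)e^{isN'+iP}\Big]=-s\chi(s)+O\Big(\frac{1+|s|}{\sqrt D}\Big),
\]
where we used \eqref{eq:orth}. Hence $\chi(s)=e^{-s^2/2}\chi(0)+o(1)$.

Along a subsequence, $\nu_D$ converges to a non-degenerate $\nu\in\mathcal S$, and $(Y,G,N_D(\zeta))$ converges in law to $(Y,G,N)$. Here $N$ is standard normal and independent of $(Y,G)$, and Fatou's lemma gives $\E[e^G\mid Y]\le1$. The variable $N_D(\zeta)$ is uniformly Lipschitz in $\xi$ and has bounded mean, so the log weights are bounded in $L^2$. Therefore
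\[
L_K(q_D)\to\E\log\frac1K\sum_ie^{G^i}\frac{e^{-W(Y^i,T_i)}}{\nu(Y^i)}\le\mathcal L(\nu),
\]
by Jensen's inequality conditionally on all $(Y^i,T_i)$. This proves \eqref{eq:upper}.

\emph{Step 4: conclusion.} Fix a large $D$. By compactness of its superlevel sets, $L_K$ attains its maximum over Gaussians with marginal in $\overline{\mathcal O}$, say at $q_{\rm loc}$. By \eqref{eq:wells2} and \eqref{eq:upper}, $\nu_+\otimes\gamma$ has a larger value than every Gaussian with marginal in $\partial\mathcal O$. So the marginal of $q_{\rm loc}$ lies in the open set $\mathcal O$, and $q_{\rm loc}$ is a local maximizer. The same bounds give $L_K(\nu_-\otimes\gamma)\ge L_K(q_{\rm loc})+H$.

For the last assertion, decrease $\alpha$ and increase $\beta$ by factors independent of $K$, so that the covariances of $\nu_\pm\otimes\gamma$ lie between $\beta^{-1}I$ and $\alpha^{-1}I$. The same argument then applies within that family. \qed

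\end{document}
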